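# STABILITY FORCES OPTIMIZATION IN PERSONALIZED ATTENTION MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which ranking rules make an attention market settle, whatever its users like and whatever its creators' costs are? When users are identical, the feedback between users, platform and creators is known to descend a potential function. We study personalized markets and characterize the rules that always lead to equilibrium.

When content has at least two attributes, a continuously differentiable rule has this property if and only if it ignores popularity and maximizes regularized engagement. Every market then ascends total engagement minus production cost, less the regularizer. Every other rule has an attracting cycle in some market, however slowly the platform updates. For scalar quality, we characterize the stable rules among those under which creators compete. Popularity may then enter in exactly one way, as a multiplier on predicted engagement. In both settings, guaranteed convergence implies a potential function, which is a converse to the invisible hand. Power-law ranking by quality and popularity fails both tests. Under personalization it can oscillate from almost every initial state, at parameters for which its homogeneous potential is strictly convex.

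## 1 INTRODUCTION

A recommender system predicts how likely each user is to engage with each item, combines the predictions with popularity, and allocates exposure. Creators adjust their content to the audience they receive, which changes both inputs. The platform chooses one ranking rule and runs it on populations of users and creators that it does not control. Which rules are safe to choose?

Anonymous (2026) showed that an invisible hand operates when users are identical and quality is a single number. If exposure is proportional to powers of quality and popularity, the market performs mirror descent, or a delayed variant, on a non-convex potential. That paper lists personalization and multidimensional quality as future work, and notes that its potential need not reflect social optimality. It also leaves open whether optimization is the reason such markets converge or a feature of one functional form.

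We show that optimization is necessary. We start from a general rule that maps a user's predicted engagements and the creators' popularities to exposure, and require only that no market have an attracting cycle. This requirement determines the form of the rule, and the form supplies the potential.

Our contributions are as follows. First, for multidimensional content, the stable rules are exactly the gradients of convex functions of predicted engagement (Theorem 1). No monotonicity, symmetry or logit structure is assumed. Second, for scalar quality, the stable competitive rules are the same gradients, evaluated after each prediction is multiplied by a nondecreasing function of popularity (Theorem 2). Third, we identify the potential, which in the first case is regularized social surplus with the true production costs (Theorem 3). Finally, we show that personalization cuts the tolerable feedback strength of power-law ranking from $1$ to exactly $1/2$ (Proposition 1).

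### 1.1 Related Work

**Attention markets as optimization.** Maldonado et al. (2018) proved convergence of homogeneous trial-offer markets with fixed quality. Zhu et al. (2023) interpreted these dynamics as mirror descent. Their convergence results allow users to differ in visibilities or in qualities, but not in both. Zhu et al. (2025) and Anonymous (2026) added best-responding creators and dynamic ranking for identical users. These works prove convergence for given rules. We determine which rules converge.

**Stable ranking in creator games.** Ben-Porat & Tennenholtz (2018) and Yao et al. (2023) designed mediators and rewards that induce potential games. Madmon et al. (2024) proved that a proportional ranking function induces socially concave games exactly when its activation is concave, a property sufficient for no-regret convergence. In those games creators anticipate the ranking. Here, as in Anonymous (2026), they take their audience as given, and popularity feeds back into exposure.

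**When potentials are necessary.** The closest result in spirit is that of Gopalakrishnan et al. (2014): cost-sharing rules that always admit pure equilibria must induce potential games. Harks & Klimm (2012) gave a related characterization for weighted congestion games. Equilibria always exist in our markets, so our obstruction is dynamical. Gradients of convex functions are familiar from truthful mechanisms (Rochet, 1987) and perturbed choice (Hofbauer & Sandholm, 2002). Here they are derived from stability.

**Techniques.** Our sufficiency proof is the descent argument of difference-of-convex programming (Pham Dinh & Le Thi, 1997). Fitting convex functions to prescribed behavior goes back to Afriat (1967), and Goujaud et al. (2023) used it with roots-of-unity cycles to study the heavy-ball method. Our ring construction combines Kolmogorov's cycle criterion (Kelly, 1979) with the non-real spectra of asymmetric rings (Hatano & Nelson, 1996). Bayer et al. (2021) use a similar criterion to characterize quadratic potentials in network games.

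## 2 Personalized Two-sided Attention Markets

Fix a list length $K\ge2$, a content dimension $d\ge1$ and an update rate $\eta\in(0,1]$. Let $\Delta$ be the probability simplex in $\mathbb R^K$. A *market* has finitely many creators and user types.

- **Creator $j$** chooses content $q_j$ from a compact box $Q_j\subset\mathbb R^d_{>0}$. Its cost $c_j$ is strictly convex and $C^1$, with positive partial derivatives. It has a direct audience $b_j\in\mathbb R^d_{>0}$, such as subscribers, which may be arbitrarily small.
- **User type $i$** has mass $w_i>0$, a list of $K$ distinct candidate creators $j(i,1),\dots,j(i,K)$, and tastes $a_{ik}\in\mathbb R^d_{\ge0}$. When shown candidate $k$, it engages with probability $p_{ik}=\langle a_{ik},q_{j(i,k)}\rangle$. We require $p_{ik}\in(0,1)$ for all feasible content.

The state is the exposure profile $s=(s_i)$, with $s_i\in\Delta$. The *audience* and *popularity* of creator $j$ are
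$$x_j(s)=b_j+\sum_{(i,k):\,j(i,k)=j}w_is_{ik}a_{ik},\qquad y_j=\langle x_j(s),q_j\rangle .$$
Thus $y_j$ counts engagements. We write $y_{[i]}$ for the vector of popularities on the list of type $i$.

**Definition 1 (Ranking rule).** A ranking rule is a $C^1$ map $R:(0,1)^K\times(0,\infty)^K\to\Delta$. Given engagement probabilities $p$ and popularities $y$, it returns exposures $R(p,y)$. These include the effect of any social influence among users.

In each epoch, creators best-respond, users engage, and exposure is updated:
$$q_j^t=\zeta_j(x_j(s^t)),\qquad s_i^{t+1}=(1-\eta)s_i^t+\eta R(p_i^t,y_{[i]}^t),\tag{1}$$
where $\zeta_j(x)=\arg\max_{q\in Q_j}\{\langle x,q\rangle-c_j(q)\}$.

The *mixed ranking* of Anonymous (2026), with social influence $r$, quality bias $\alpha$ and popularity bias $\beta$, is the rule
$$R_k(p,y)\propto\mu_k\,p_k^{\alpha}\,y_k^{\,r+\beta},\qquad r,\alpha,\beta\ge0,\quad\mu_k>0.\tag{2}$$
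With $d=\eta=1$, one type of unit mass and unit tastes, and $b_j\to0$, update (1) becomes the proportional response dynamic of that paper.

**Definition 2 (Stability).** An *equilibrium* is a fixed point of (1). A market *settles* if every trajectory converges to the set of equilibria. A rule is *stable in dimension $d$* if every market of that dimension settles. An *attracting cycle* is a periodic orbit of least period at least two that attracts all nearby states.

In a market that settles, $s^{t+1}-s^t\to0$. If the equilibria are isolated, every trajectory therefore converges to one of them.

## 3 Stable Ranking Rules and Their Potential Functions

Table 1 summarizes the results. We write $p\circ g(y)$ for the vector with entries $p_kg(y_k)$.

Table 1: Overview of results.

| Users | Content | Rules | Status |
|---|---|---|---|
| Identical | Scalar | Mixed ranking | Has a potential (Anonymous, 2026) |
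| Personalized | Scalar | $\nabla U(p\circ g(y))$ | Exactly the stable competitive rules (Theorem 2) |
| Personalized | Vector | $\nabla U(p)$ | Exactly the stable rules (Theorem 1) |

All proofs are in the appendix. The theorems hold for every fixed $K\ge2$ and $\eta\in(0,1]$.

**Theorem 1 (Multidimensional content).** *Let $d\ge2$. For any ranking rule $R$, the following are equivalent.*

1. *$R$ is stable in dimension $d$.*
2. *No market of dimension $d$ has an attracting cycle.*
3. *$R(p,y)=\nabla U(p)$ for a convex function $U$ on $(0,1)^K$.*

Call a rule *competitive* if it is $C^2$ and, at every point and for all $k\ne l$, the derivatives $\partial R_k/\partial p_l$ and $\partial R_k/\partial y_l$ are nonpositive and not both zero. Every non-constant mixed ranking is competitive.

**Theorem 2 (Scalar quality).** *Let $d=1$. For any competitive rule $R$, the following are equivalent.*

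1. *$R$ is stable in dimension one.*
2. *No market of dimension one has an attracting cycle.*
3. *There are a positive nondecreasing $C^1$ function $g$ on $(0,\infty)$ and a convex $C^1$ function $U$ on $(0,\sup g)^K$ such that*
$$R(p,y)=\nabla U(p\circ g(y)).\tag{3}$$

We next describe what these rules optimize. Let $y_{\max}$ bound the popularities in the market, and put
$$\Omega(\sigma)=\sup_{z\in(0,g(y_{\max}))^K}\{\langle z,\sigma\rangle-U(z)\},\qquad G(y)=\int_0^yg(u)\,du .$$
Rule (3) selects the unique $\sigma\in\Delta$ maximizing $\langle p\circ g(y),\sigma\rangle-\Omega(\sigma)$. If $g\equiv1$, set $\tilde c_j=c_j$. Otherwise, for $d=1$, let $\tilde c_j$ be a primitive of $q\mapsto g(qc_j'(q))\,c_j'(q)$. Define
$$W(s,q)=\sum_j\big[G(y_j)-\tilde c_j(q_j)\big]-\sum_iw_i\Omega(s_i),\qquad\Phi(s)=-\max_qW(s,q).\tag{4}$$

**Theorem 3 (The potential).** *Let $R$ have the form (3), and suppose $d=1$ or $g\equiv1$. In every market, $W(s^t,q^t)=-\Phi(s^t)$ strictly increases at each non-equilibrium step, and the market settles. An equilibrium that attracts a neighborhood is a local maximizer of $W$. For $\eta=1$, update (1) is mirror descent on $\Phi$ with unit step and mirror map $\sum_iw_i\Omega(s_i)$.*

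Within the generalized logit family, only softmax is stable.

**Corollary 1 (Logit rules).** *Let $R_k\propto f_k(p_k,y_k)$, where each $f_k$ is positive, $C^2$ and nondecreasing in both arguments, with nowhere-vanishing gradient. Then $R$ is stable in dimension one if and only if $f_k(p,y)=\mu_ke^{p\,g(y)}$ for constants $\mu_k>0$ and a positive nondecreasing $g$. It is stable in a dimension $d\ge2$ if and only if, in addition, $g$ is constant. In particular, no non-constant mixed ranking is stable in any dimension.*

## 4 A Socio-economic Interpretation of Stable Ranking

For $d\ge2$, Theorems 1 and 3 show that every stable rule makes every market ascend
$$W=\underbrace{\sum_jy_j}_{\text{total engagement}}-\underbrace{\sum_jc_j(q_j)}_{\text{production cost}}-\underbrace{\sum_iw_i\Omega(s_i)}_{\text{regularizer}} .$$

**Surplus.** If an engagement is worth one unit, the first two terms are social surplus. A platform that insists on stability chooses only $\Omega$, which is the same in all markets. For softmax, $\Omega$ agrees on the range of the rule with a multiple of the KL divergence from the weights $\mu$, up to a constant. This is the fairness term of Anonymous (2026). Since $W$ need not be concave, the optimality guarantee is local.

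**Popularity.** With scalar quality, a larger audience always raises a creator's popularity. The multiplier $g(y)$ then acts as a rescaling of quality, and the potential survives with the skewed costs $\tilde c_j$. With two attributes, catering to a growing audience can lose engagement elsewhere, so popularity can move in either direction. Any dependence on it, including a popularity penalty, then destabilizes some market.

**Social influence.** Suppose users multiply the platform's visibility $v_k$ by $y_k^r$. For $d\ge2$, stability requires the platform to cancel this factor exactly, by setting $v_k\propto y_k^{-r}\partial_kU(p)$.

Table 2: Examples, with $\beta,\tau>0$. "Cycles" means that some market has an attracting cycle.

| Exposure proportional to | $d=1$ | $d\ge2$ |
|---|---|---|
| $\exp(p_k/\tau)$ | Stable | Stable |
| $\exp(p_ky_k^\beta)$ | Stable | Cycles |
| $\exp(p_k+\beta\log y_k)$ | Cycles | Cycles |
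| $p_k/(1-p_k)$ (softmax of log-odds) | Cycles | Cycles |
| $p_k^\alpha y_k^{r+\beta}$ | Cycles | Cycles |

## 5 From Eigenvalues to Attracting Cycles

An unstable equilibrium does not disprove stability, since trajectories may settle elsewhere. The necessity proofs therefore need a way to construct cycles.

A *skeleton* consists of creators with popularity levels $\bar y_j>0$, and types with masses $w_i$, lists and engagement vectors $\bar p_i\in(0,1)^K$. It specifies no costs. Define
$$M_{kl}(p,y)=p_kp_l\frac{\partial R_k}{\partial p_l},\qquad N_{kl}(p,y)=p_k\frac{\partial R_k}{\partial y_l}.$$
Let $\mathbf M_{jj'}$ be the sum of $w_iM_{kl}(\bar p_i,\bar y_{[i]})$ over all $(i,k,l)$ with $j(i,k)=j$ and $j(i,l)=j'$. Define $\mathbf N$ in the same way.

Diagonal matrices $A$ and $B$ record how quality and popularity respond to audience. They are *admissible* if each creator satisfies one of the following:

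- $(A_j,B_j)=(0,1)$, in which case we call $j$ *frozen*;
- $d=1$, $A_j>0$ and $B_j=1+\bar y_jA_j$;
- $d\ge2$, $A_j>0$ and $B_j\in\mathbb R$.

**Lemma 1 (Cycle lemma).** *For every skeleton there is a constant $\Lambda$ with the following property. Suppose that for some admissible $(A,B)$, the matrix $J=\mathbf MA+\mathbf NB$ has an eigenvalue $\nu\in\mathbb C\setminus[0,\infty)$ with $|\nu|>\Lambda$. Then some market with smooth costs has an attracting cycle.*

The proof drives content periodically along the eigenvector and shows that audiences rise and fall in the same order as content. It then fits convex costs for which the imposed content is a best response. Applying the lemma to rings of creators gives differential identities for $R$, which integrate to Theorems 1 and 2.

**Remark 1.** The construction uses large direct audiences, but instability does not depend on them. Its periodic orbits can be reproduced with arbitrarily small direct audiences, although they need not remain attracting (Appendix B.2).

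## 6 Mixed Ranking under Personalization

The cycles of Lemma 1 are small and use tailored costs. For mixed ranking, ordinary costs already prevent convergence.

Take $d=\eta=1$ and rule (2), and let $\psi_j(x)=\zeta_j(x)^{r+\alpha+\beta}x^{r+\beta}$. The *feedback elasticity* $\theta$ is the largest Lipschitz constant of $\log\psi_j$ as a function of $\log x$, over creators and feasible audiences. The convexity condition of Anonymous (2026, Lemma 3), which gives global convergence for identical users, is $\theta\le1$.

**Proposition 1 (Personalization halves the threshold).**

1. *If $\theta\le1/2$, the market has a unique equilibrium and every trajectory converges to it.*
2. *Let $r,\alpha,\beta\ge0$ and $e>0$ satisfy $\theta:=(r+\alpha+\beta)e+r+\beta\in(1/2,1)$. For some list length, there is a market with uniform ranking weights, identical costs proportional to $q^{1+1/e}$, and arbitrarily small direct audiences, which has a unique equilibrium but fails to converge from almost every initial state.*

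The fifty-creator experiment of Anonymous (2026) uses $r=0.3$, $\alpha=\beta=0.1$ and quadratic costs, so $\theta=0.9$. At these parameters, our construction needs only three genres of creators.

## 7 Conclusion

For multidimensional content, a ranking rule guarantees convergence exactly when it makes the market ascend regularized surplus. For scalar quality and competitive rules, the only additional freedom is a popularity multiplier. These are statements about all markets, and an unstable rule may still converge in a particular one. Open directions include non-competitive rules with scalar quality, rules with longer memory, and creators who anticipate the ranking.

# APPENDIX: PROOFS

## A Proofs for Section 3

In Theorems 1 and 2, the implication 1⇒2 is immediate, and 3⇒1 follows from Theorem 3. We prove 2⇒3 using Lemma 1, whose proof in Appendix B is independent of this section. We write $\mathrm i=\sqrt{-1}$ and $P=\operatorname{diag}(p)$.

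### A.1 Proof of Theorem 3

Since $\nabla U\in\Delta$, the function $U$ is bounded on the open box defining $\Omega$. Hence $\Omega$ is finite, convex and Lipschitz. For $z$ in that box,
$$U(z)+\Omega(\sigma)-\langle z,\sigma\rangle\ge0,\quad\text{with equality iff }\sigma=\nabla U(z).\tag{5}$$

The best response $\zeta_j(x)$ is the unique maximizer of $G(\langle x,q\rangle)-\tilde c_j(q)$. For $g\equiv1$ this is its definition. For $d=1$, the derivative in $q$ is $xg(qx)-c_j'(q)g(qc_j'(q))$. This has the sign of $x-c_j'(q)$, because $u\mapsto ug(qu)$ is strictly increasing. Thus $W(s^t,q^t)=-\Phi(s^t)$.

Write $\Phi=h-\Psi$, where $h(s)=\sum_iw_i\Omega(s_i)$. The function $\Psi$ is convex, being a maximum of convex functions of $s$. The maximizer is unique, so Danskin's theorem gives $\nabla_{s_i}\Psi=w_iz_i$, where $z_i=p_i\circ g(y_{[i]})$ is evaluated at best-response content. Therefore
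$$\begin{aligned}\Phi(s^t)-\Phi(s^{t+1})&\ge\sum_iw_i\big[\langle z_i^t,s_i^{t+1}-s_i^t\rangle-\Omega(s_i^{t+1})+\Omega(s_i^t)\big]\\&\ge\eta\sum_iw_i\big[U(z_i^t)+\Omega(s_i^t)-\langle z_i^t,s_i^t\rangle\big].\end{aligned}$$
The second line uses (1), convexity of $\Omega$, and the equality case of (5).

The last sum is a continuous nonnegative function of $s^t$ that vanishes exactly at equilibria. It tends to zero because $\Phi$ is bounded. By compactness, the market settles.

If the trajectory from $s$ converges to an equilibrium $s^*$, then for every $q$ we have $W(s,q)\le-\Phi(s)\le-\Phi(s^*)=W(s^*,q^*)$. This proves local maximality.

Finally, a unit mirror-descent step on $h-\Psi$ with mirror map $h$ minimizes $h(s)-\langle\nabla\Psi(s^t),s\rangle$, since the chosen subgradient of $h$ at $s^t$ cancels. By (5), the minimizer is $s_i=\nabla U(z_i^t)$. □

### A.2 Proof of Theorem 1

Assume that no market has an attracting cycle.

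**Step 1: the rule ignores popularity.** For every skeleton and every real diagonal $D$, all eigenvalues of $\mathbf ND$ are zero. Otherwise, after replacing $D$ by $-D$ if necessary, one lies outside $[0,\infty)$. Take $A=I$ and $B=\tau D$. Then $J/\tau\to\mathbf ND$ as $\tau\to\infty$, and Lemma 1 gives a cycle.

Apply this to a single type of unit mass at $(p,y)$, with $D$ the projection onto coordinate $k$. It gives $N_{kk}=0$ everywhere. So $R_k$ does not depend on $y_k$, and neither does $N_{kl}$.

Suppose $N_{kl}\ne0$ at some point, with $k\ne l$. We may then take $y_k=y_l$. Add a second type of mass $w$ with the same engagement vector, whose list interchanges creators $k$ and $l$. The principal block of $\mathbf N$ on these creators is
$$\begin{pmatrix}0&N_{kl}+wN_{lk}\\N_{lk}+wN_{kl}&0\end{pmatrix}.$$
It is invertible for all but finitely many $w>0$. Taking $D$ to be the projection onto these two coordinates gives a nonzero eigenvalue, a contradiction. Hence $R$ does not depend on $y$.

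**Step 2: the rule is a convex gradient.** Now $\mathbf N=0$. Lemma 1 with $A=\tau I$ and large $\tau$ shows that the spectrum of $\mathbf M$ lies in $[0,\infty)$ for every skeleton.

Fix $p$ and $k\neq l$. Take four creators indexed by $\mathbb Z_4$ and $K-2$ further creators, all of popularity one. For each $j\in\mathbb Z_4$, a type of unit mass and engagement vector $p$ has $j$ in slot $k$ and $j+1$ in slot $l$. The further creators fill the other slots in a fixed order.

Let $v_j=\mathrm i^j$ on $\mathbb Z_4$, and let $v$ vanish elsewhere. Since $\sum_jv_j=0$, the vector $\mathbf Mv$ also vanishes on the further creators, and
$$\mathbf Mv=\big[M_{kk}+M_{ll}+\mathrm i(M_{kl}-M_{lk})\big]v .$$
So $M$ is symmetric. The single-type skeleton then shows $M\succeq0$. As $M=P\,(\partial R/\partial p)\,P$, the Jacobian of $R$ is symmetric and positive semidefinite on $(0,1)^K$. By the Poincaré lemma, $R=\nabla U$ with $U$ convex. □

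### A.3 Proof of Theorem 2

Assume that no market has an attracting cycle. Put $L_{kl}=M_{kl}+y_lN_{kl}$, with aggregate $\mathbf L$. For $d=1$, we have $J=\mathbf LA+\mathbf N$, where $A\ge0$ is any diagonal matrix. Since $\sum_kR_k=1$,
$$\sum_kL_{kl}/p_k=\sum_kN_{kl}/p_k=0.\tag{6}$$
Competitiveness gives $L_{kl}<0$ for $k\ne l$, and hence $L_{ll}>0$.

**Step 1: a polynomial identity.** A *link* is a tuple $(p,y,k,l)$ with $k\ne l$. We say that it leads from $y_k$ to $y_l$. Take any three links, indexed by $m\in\mathbb Z_3$, with link $m$ leading from $u_m$ to $u_{m+1}$. Write $L^m_{kl}$, $N^m_{kl}$ and so on for the entries at the point and slots of link $m$.

Form a ring of creators $j\in\mathbb Z_{12}$. When $j\equiv m\pmod3$, creator $j$ has popularity $u_m$ and response $A_m>0$. There is also a type of unit mass that copies link $m$, with $j$ in slot $k$ and $j+1$ in slot $l$. Fill the other slots with frozen creators of the required popularities, shared by the four copies of link $m$.

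Consider vectors that vanish on frozen creators and satisfy $v_{j+3}=\mathrm iv_j$. They form a $J$-invariant subspace, because the four contributions to each frozen creator cancel. In the coordinates $(v_1,v_2,v_3)$, the restriction of $J$ is
$$\hat J=\begin{pmatrix}d_1&f_1^+&-\mathrm if_3^-\\f_1^-&d_2&f_2^+\\\mathrm if_3^+&f_2^-&d_3\end{pmatrix},\qquad\begin{aligned}f_m^+&=L^m_{kl}A_{m+1}+N^m_{kl},\\f_m^-&=L^m_{lk}A_m+N^m_{lk}.\end{aligned}$$
Here $d_m$ is real and affine in $A_m$, with positive slope $L^m_{kk}+L^{m-1}_{ll}$. For real $\nu$,
$$\operatorname{Im}\det(\hat J-\nu I)=f_1^+f_2^+f_3^+-f_1^-f_2^-f_3^- .$$
If this is nonzero, no eigenvalue of $\hat J$ is real. If the $A_m$ are large, the trace forces some eigenvalue to have modulus above $\Lambda$. By Lemma 1, the difference must vanish for all large $(A_1,A_2,A_3)$. Hence, as polynomials,
$$\prod_m\big(L^m_{kl}A_{m+1}+N^m_{kl}\big)=\prod_m\big(L^m_{lk}A_m+N^m_{lk}\big).\tag{7}$$

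**Step 2: two functions of popularity.** Each side of (7) has exactly one non-constant affine factor in each variable.

Comparing leading coefficients, the positive ratios $L_{kl}/L_{lk}$ multiply to one around every triangle of links. Varying one link of a triangle shows that this ratio depends only on the link's endpoints. Let $\kappa(u)$ be its value on links from $1$ to $u$. Interchanging $k$ and $l$ inverts the ratio, so a triangle through $1$ gives
$$\kappa(y_k)L_{kl}=\kappa(y_l)L_{lk}.\tag{8}$$

Comparing roots in $A_2$ gives $N^1_{kl}/L^1_{kl}=N^2_{lk}/L^2_{lk}$. Fix link 2 and let link 1 range over all links ending at $u_2$; a third link closing the triangle always exists. It follows that, for some function $\rho$,
$$N_{kl}=\rho(y_l)L_{kl}.\tag{9}$$
By (6), this also holds for $k=l$. Both $\kappa$ and $\rho$ are $C^1$, as one sees by evaluating the ratios on links in which only $y_l$ varies. Competitiveness gives $0\le u\rho(u)\le1$.

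Define
$$g(u)=\kappa(u)(1-u\rho(u)),\qquad h(u)=\kappa(u)\rho(u),\qquad H_{kl}=\frac{L_{kl}}{p_kp_l\kappa(y_l)}.$$
Then $g,h\ge0$ and $g+uh=\kappa>0$. By (8), $H$ is symmetric. By (9),
$$\frac{\partial R_k}{\partial p_l}=g(y_l)H_{kl},\qquad\frac{\partial R_k}{\partial y_l}=p_lh(y_l)H_{kl}.\tag{10}$$

**Step 3: $h=g'$.** Consider the differential operators
$$V_l=p_lh(y_l)\partial_{p_l}-g(y_l)\partial_{y_l},\qquad E_k=\frac{p_k\partial_{p_k}+y_k\partial_{y_k}}{p_k\kappa(y_k)}.$$
By (10), $V_lR=0$ and $E_kR_l=H_{lk}$. For $k\ne l$, these operators involve disjoint variables and commute. Hence
$$V_lH_{kl}=V_lH_{lk}=E_kV_lR_l=0 .$$
Equality of the mixed partial derivatives in (10) reads $(g'(y_l)-h(y_l))H_{kl}=V_lH_{kl}$. Since $H_{kl}\ne0$, we obtain $g'=h\ge0$.

Moreover $g>0$. Indeed, a zero at $u_0$ would force $g=h=0$ on $(0,u_0)$, contradicting $g+uh>0$.

**Step 4: integration.** With $z=p\circ g(y)$, equation (10) becomes $dR=H\,dz$. The fiber over $z\in(0,\sup g)^K$ is parametrized by the product of the intervals $\{y_k:g(y_k)>z_k\}$, so it is connected. Hence $R$ is constant on fibers, and $R=\hat R(z)$ for some map $\hat R$. Varying $p$ at fixed $y$ shows that $\hat R$ is $C^1$ with symmetric Jacobian $H$. Thus $\hat R=\nabla U$.

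Finally, take the single-type skeleton at $(p,y)$, with $A_k=\tau/\kappa(y_k)-\rho(y_k)$ for large $\tau$. By (9), $J=\tau PHP$. Lemma 1 excludes negative eigenvalues, so $H\succeq0$ and $U$ is convex. □

### A.4 Proof of Corollary 1

The rule is competitive. Suppose it has the form (3). Then $f_k/f_l=R_k/R_l$ is a function of $z$, so $f_k(p_k,y_k)=\exp\varphi_k(z_k)$ for some differentiable $\varphi_k$. Symmetry of the Hessian of $U$ gives $\varphi_k'(z_k)=\varphi_l'(z_l)$ for all $z$ and $k\ne l$. These derivatives therefore equal one constant, which is positive by competitiveness and can be absorbed into $g$. Conversely, such rules arise from $U(z)=\log\sum_k\mu_ke^{z_k}$.

Theorems 1 and 2 now give both equivalences. For mixed ranking, $\partial_p\log f_k=\alpha/p$, which is not a positive function of $y$ alone. □

## B Proofs for Section 5

### B.1 Proof of Lemma 1

Let $n$ be the number of creators, $\mathbf 1$ the all-ones vector, and $\mathbf e_1$ the first basis vector of $\mathbb R^d$. Norms are Euclidean, and $q_{j,1}$ is the first coordinate of $q_j$.

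**Step 1: users and audiences.** Put $\bar x_j=(\bar y_j/d)\mathbf 1$. Give type $i$ mass $\epsilon w_i$ and tastes $a_{ik}=\bar p_{ik}\mathbf e_1$. Let $Q_j$ be a small box centered at $\mathbf 1$, and set
$$b_j=\bar x_j-\epsilon\sum_{(i,k):\,j(i,k)=j}w_iR_k(\bar p_i,\bar y_{[i]})\,a_{ik}.$$
Choose $\epsilon_0$ so that $b_j>0$ and $\epsilon\|\mathbf N\|<1$ whenever $0<\epsilon<\epsilon_0$. Set $\Lambda=2/(\eta\epsilon_0)$.

The ray $\{1-\eta+\eta\epsilon\nu:\epsilon>0\}$ meets the unit circle at a point $\lambda$, and $\lambda\ne1$ because $\nu\notin[0,\infty)$. Fix the corresponding $\epsilon$. Since $\eta\epsilon|\nu|\le2$, we have $\epsilon<\epsilon_0$.

Audiences have the form $x_j=\bar x_j+\xi_j\mathbf e_1$. Treating content as an input, (1) gives $\xi^{t+1}=F(\xi^t,q^t)$, where
$$F_j(\xi,q)=(1-\eta)\xi_j+\eta\epsilon\sum_{(i,k):\,j(i,k)=j}w_i\bar p_{ik}\big[R_k(p_i,y_{[i]})-R_k(\bar p_i,\bar y_{[i]})\big],$$
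with $p_{ik}=\bar p_{ik}\,q_{j(i,k),1}$ and $y_j=\langle\bar x_j+\xi_j\mathbf e_1,q_j\rangle$.

By admissibility, there are vectors $u_j\in\mathbb R^d$ with first coordinate $A_j$ and $\langle\bar x_j,u_j\rangle=B_j-1$. Take $u_j=0$ for frozen $j$, and write $q_j=\mathbf 1+\vartheta_ju_j$. At $\xi=\vartheta=0$, the map $F$ vanishes and has derivatives
$$S:=\partial_\xi F=(1-\eta)I+\eta\epsilon\mathbf N,\qquad E:=\partial_\vartheta F=\eta\epsilon\big(\mathbf MA+\mathbf N(B-I)\big).$$
We have $\|S\|<1$. An eigenvector $v$ of $J$ for $\nu$ satisfies $(S+E)v=\lambda v$.

Call $j$ *active* if $A_j>0$ and $v_j\ne0$. Some creator is active, since otherwise $Ev=0$ and $Sv=\lambda v$, contradicting $\|S\|<1$.

**Step 2: a rational frequency.** For $|\omega|=1$, let $\chi(\omega)=(\omega I-S)^{-1}Ev$. This is Lipschitz in $\omega$, and $\chi(\lambda)=v$. We choose a primitive $T$-th root of unity $\omega$, with $T\ge2$, such that $\chi=\chi(\omega)$ satisfies
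$$\chi_j\ne0,\qquad|\arg(\chi_j/v_j)|<\frac{\pi}{4nT}\qquad\text{for all active }j.$$
If $\lambda$ is a root of unity, take $\omega=\lambda$. Otherwise, Dirichlet's approximation theorem gives primitive roots of arbitrarily large order $T$ with $|\omega-\lambda|\le2\pi/T^2$, which suffices.

Multiply $v$, and hence $\chi$, by a unit scalar so that every active $\arg v_j$ has distance at least $\pi/(4nT)$ from $(\pi/T)\mathbb Z$. This is possible because each $j$ excludes a fraction $1/(2n)$ of the scalars.

Two of the numbers $\operatorname{Re}(\omega^te^{\mathrm i\phi})$, $t\in\mathbb Z_T$, can coincide only if $\phi\in(\pi/T)\mathbb Z$. No such $\phi$ lies between $\arg v_j$ and $\arg\chi_j$. Therefore, for active $j$, the sequences $\operatorname{Re}(\omega^tv_j)$ and $\operatorname{Re}(\omega^t\chi_j)$ each take $T$ distinct values, in the same order.

**Step 3: a forced orbit.** Prescribe $q_j^t=\mathbf 1+\delta\operatorname{Re}(\omega^tv_j)u_j$. The linear map $(\xi^t)\mapsto(\xi^{t+1}-S\xi^t)$ on $T$-periodic sequences is invertible. By the implicit function theorem, the system $\xi^{t+1}=F(\xi^t,q^t)$, $t\in\mathbb Z_T$, has a solution
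$$\xi^t=\delta\operatorname{Re}(\omega^t\chi)+o(\delta).$$
Fix $\delta>0$ so small that:

- each $q_j^t$ is interior to $Q_j$, and $|\xi_j^t|<\bar y_j/(2d)$;
- $\|\partial_\xi F(\xi^t,q^t)\|<1$ for every $t$;
- for active $j$, the numbers $\xi_j^t$ are distinct and ordered as the numbers $q_{j,1}^t$.

Write $x_j^t=\bar x_j+\xi_j^t\mathbf e_1$.

**Step 4: costs.** The costs depend on a parameter $\sigma\in(0,1]$. If $j$ is not active, then $q_j^t\equiv\mathbf 1$. In this case take $\gamma=\bar y_j/(2d)$ and
$$c_j(q)=\langle\bar x_j,q\rangle+\gamma\sqrt{\sigma^2+\|q-\mathbf 1\|^2}.$$
This cost is smooth and strictly convex, with positive partial derivatives. For small $\sigma$ and $x$ near any $x_j^t$, the first-order condition gives
$$\zeta_j(x)=\mathbf 1+\sigma\frac{x-\bar x_j}{\sqrt{\gamma^2-\|x-\bar x_j\|^2}}.\tag{11}$$

If $j$ is active, the ordering in Step 3 provides a strictly convex $C^1$ function $\varphi$ on $\mathbb R$ with $\varphi'(q_{j,1}^t)=\xi_j^t$ for all $t$. Let $\ell_t$ be the tangent affine function of $q\mapsto\langle\bar x_j,q\rangle+\varphi(q_1)$ at $q_j^t$. Its gradient is $x_j^t$, and $\ell_t(q_j^t)>\ell_{t'}(q_j^t)$ for $t'\ne t$. Put
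$$f_t(q)=\ell_t(q)+\gamma\sqrt{\sigma^2+\|q-q_j^t\|^2}.$$
Choose $\gamma\in(0,\bar y_j/(2d))$ and $\varsigma>0$ so small that, for all $\sigma\le1$, each $f_t$ exceeds the others by more than $2\varsigma$ on a fixed neighborhood of $q_j^t$. Define
$$c_j(q)=\mathbb E\max_t\{f_t(q)+Y_t\},$$
where the $Y_t$ are independent with a smooth even density supported in $[-\varsigma,\varsigma]$.

This cost is smooth and strictly convex. Its gradient is a convex combination of the vectors $\nabla f_t$, so it is positive. It equals $f_t$ near $q_j^t$. Hence, for small $\sigma$ and $\|x-x_j^t\|\le\gamma/2$,
$$\zeta_j(x)=q_j^t+\sigma\frac{x-x_j^t}{\sqrt{\gamma^2-\|x-x_j^t\|^2}}.\tag{12}$$

**Step 5: closing the loop.** By (11) and (12), the audience dynamic on a fixed neighborhood of $\xi^t$ is $\xi\mapsto F(\xi,q^t+\sigma\varrho_t(\xi))$. Here $\varrho_t$ is smooth and independent of $\sigma$. At $\sigma=0$, the composition of these $T$ maps fixes $\xi^0$, and its derivative there has norm less than one. By the implicit function theorem, such a fixed point persists for small $\sigma>0$. It gives an attracting orbit of audiences. Its least period is $T$, because the $\xi^t$ are distinct.

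It remains to recover exposures. Let $R^t$ be the rule's outputs along this orbit. The recursion $s^{t+1}=(1-\eta)s^t+\eta R^t$ has a unique periodic solution, which lies in the product of simplices. Its audiences and those of the orbit are periodic solutions of the same contracting linear recursion, so they agree. Nearby exposure states have audiences that converge to the orbit. By (1), their exposures converge to the cycle $(s^t)$. □

### B.2 Proof of Remark 1

Take $K$ copies of the market. For each creator $j$, write $b_j=b_j'+wa$, with $b_j'>0$ arbitrarily small and $a$ small enough to be a valid taste. Give each copy of $j$ the direct audience $b_j'$. Add $K$ types of mass $w$, with taste $a$ in every slot, whose lists are the cyclic shifts of the copies of $j$.

Start the copies in the same state and these $K$ types with the same exposure vector. This symmetry is preserved by (1). Each copy occupies each slot once, so it receives total exposure one from the new types. Its audience is therefore the same as in the original market, and the periodic orbit is reproduced. □

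## C Proof of Proposition 1

Under (2), we have $s_{ik}^{t+1}\propto\mu_ka_{ik}^\alpha\psi_j(x_j^t)$ with $j=j(i,k)$.

**Part 1.** We use an elasticity bound of the kind common in spatial economics (Allen et al., 2024). Regard $\log x^{t+1}$ as a function of the vector $(\log\psi_j)_j$. The absolute values in row $j$ of its Jacobian sum to at most
$$\frac2{x_j^{t+1}}\sum_{(i,k):\,j(i,k)=j}w_ia_{ik}s_{ik}^{t+1}(1-s_{ik}^{t+1})\le2\Big(1-\frac{b_j}{x_j^{t+1}}\Big).$$
Audiences are bounded, so this is uniformly less than $2$. For $\theta\le1/2$, the map $\log x^t\mapsto\log x^{t+1}$ is therefore a contraction in the maximum norm.

**Part 2: the market.** We build an odd ring of inhibitions, as in the repressilator of Elowitz & Leibler (2000). Choose an odd $n\ge3$ and a positive integer $V$ such that, with $\sigma=1/(1+V)$,
$$2\theta(1-\sigma)\cos\frac{\pi}{2n}>1.\tag{13}$$
Choose $a\in(0,1)$ and an integer $m$ with $ma^\alpha=V$. We may take $a$ arbitrarily small: use $m=V$ if $\alpha=0$, and large $m$ otherwise.

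There are $n$ genres $\gamma\in\mathbb Z_n$, each with $m$ creators. Each creator has direct audience $b\in(0,1)$ and one fan type of unit mass. The list of this type contains that creator, with taste $1$, and all creators of the next genre, with taste $a$.

Audiences lie in $[b,m+2]$. Fix $C>m+2$, and take $c'(q)=Cq^{1/e}$ on $[(b/C)^e,((m+2)/C)^e]$. Then $\zeta(x)=(x/C)^e$ and $\psi(x)\propto x^\theta$. With $X_\gamma=m^{-1}\sum_kx_{\gamma k}^\theta$, the dynamic is
$$x_{\gamma k}'=b+\frac{x_{\gamma k}^\theta}{x_{\gamma k}^\theta+VX_{\gamma+1}}+\frac{aV}{m}\sum_{l=1}^m\frac{x_{\gamma k}^\theta}{x_{\gamma-1,l}^\theta+VX_\gamma}.\tag{14}$$

**Uniqueness.** At an equilibrium, divide (14) by $x_{\gamma k}$. With the aggregates and the other genres held fixed, the right side is strictly decreasing in $x_{\gamma k}$, because $\theta<1$. Hence all creators of a genre have the same audience $x_\gamma$, and
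$$x_\gamma=b+\frac{x_\gamma^\theta}{x_\gamma^\theta+Vx_{\gamma+1}^\theta}+\frac{aVx_\gamma^\theta}{x_{\gamma-1}^\theta+Vx_\gamma^\theta}.\tag{15}$$
This system does not involve $m$. For $a,b\in[0,1]$, its positive solutions satisfy $x_\gamma\le3$ and $x_\gamma^{1-\theta}\ge3^{-\theta}\sigma$. So they lie in a fixed compact subset of the positive orthant.

At $a=b=0$, the system reads $Vx_{\gamma+1}^\theta=x_\gamma^{\theta-1}-x_\gamma^\theta$. Thus $x_{\gamma+1}$ is a strictly decreasing function of $x_\gamma$. Nonzero differences $x_{\gamma+1}-x_\gamma$ would alternate in sign, which is impossible on an odd ring. The only solution is therefore $x_\gamma\equiv\sigma$.

There, the Jacobian of the right side of (15) has eigenvalues $\theta(1-\sigma)(1-\omega)$, where $\omega^n=1$. Each is zero or non-real, so none equals $1$. By the implicit function theorem and compactness, (15) has a unique positive solution for small $a,b$. By symmetry it is a constant $\bar x$, and $\bar x\to\sigma$ as $a,b\to0$.

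**Non-convergence.** The map (14) is homogeneous of degree zero. It induces an analytic map $\mathcal T$ on log-audiences modulo constant vectors. At the equilibrium, the modes that are constant within genres have eigenvalues
$$\frac{\theta\sigma(1-\sigma)}{\bar x}\big[(1-\omega)+a(1-\bar\omega)\big],\qquad\omega^n=1,\ \omega\ne1.$$
The modes that sum to zero within each genre have eigenvalue $\theta(1-\sigma)(\sigma+a)/\bar x$. All these eigenvalues are nonzero. Since $\max_\omega|1-\omega|=2\cos(\pi/2n)$, condition (13) gives one of modulus greater than $1$ for small $a,b$.

We now argue as in Lee et al. (2016), using the center-stable manifold theorem (Shub, 1987, Theorem III.7). It states that a fixed point of a $C^1$ local diffeomorphism has a neighborhood with the following property: every point whose forward orbit stays there lies on a $C^1$ disc whose dimension is the number of eigenvalues of modulus at most one. Here that disc is a null set.

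The Jacobian determinant of $\mathcal T$ is analytic and not identically zero. So $\mathcal T$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Every orbit converging to the equilibrium eventually enters the disc. The initial audiences of such orbits therefore form a null set.

Finally, the affine map $s\mapsto x(s)$ has full rank. Indeed, a linear functional $\pi$ that is constant on its image satisfies $\pi_{\gamma k}=a\pi_{\gamma+1,l}$ for all $\gamma,k,l$, which forces $\pi=0$ because $a<1$. So the corresponding initial exposures also form a null set. Any convergent trajectory must converge to the unique equilibrium, and the claim follows. □
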